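# Pricing for the periodic maintenance problem in O(mT log T) time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the periodic maintenance problem, m machines are serviced according to a cyclic schedule of given length T, and operating costs grow linearly with the time since the last service. Grigoriev, van de Klundert and Spieksma showed that the pricing problem of their set-partitioning formulation can be solved in O(mT³) time. We reduce this to O(mT log T) arithmetic operations, at every node of their branching tree.

We also show that this bound is optimal up to polylogarithmic factors, conditionally on the hardness of Boolean formula satisfiability. If pricing could be done in O(mT/logᶜ T) time for every c, then satisfiability of polynomial-size formulas on n variables could be decided in O(2ⁿ/nᶜ) time for every c.

At the root node, we solve the entire linear relaxation in O(m log(2T/m)) operations, with the solution given in compact form. Its value is at most 4/3 times that of the flow relaxation, and this factor is attained.

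*Keywords:* Combinatorial optimization; Preventive maintenance; Column generation; Monge property; Fine-grained complexity

## 1. Introduction

Preventive maintenance is commonly planned over a fixed cycle, such as a week or a year, which is then repeated. When several machines share one maintenance crew, their services compete for the same periods. Grigoriev et al. (2006) modeled this situation and gave a branch and price algorithm for it. Each iteration of that algorithm looks for a machine and a set of service periods with negative reduced cost. Their main theorem bounds the work per machine by a cubic function of the cycle length. In this paper we ask how much work is really needed.

### 1.1. Problem description

An instance of the *periodic maintenance problem* (PMP) has m machines and T ≥ m periods, which are read modulo T. Each period accommodates at most one service. Servicing machine i costs b_i ≥ 0. If the machine is not serviced in a period and its last service was j periods earlier, it costs j·a_i, where a_i > 0. All data are integers, and the total cost of one cycle is to be minimized.

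A *strategy* s is a non-empty set of periods. Its *gaps* are the |s| cyclic distances between consecutive services; they sum to T. For every integer q put g(q) = q(q−1)/2, so that g(q) ≥ 0. The cost of strategy s for machine i is

$$c_{i,s}=b_i|s|+a_i\sum_{q\text{ gap of }s}g(q).\tag{1}$$

Given dual values u_i for the machines and v_t for the periods, the *pricing problem* asks for a pair (i,s) with

$$c_{i,s}-\sum_{t\in s}v_t<u_i,\tag{2}$$

or for the conclusion that there is none.

**Example.** Let T = 6, a_i = 1, b_i = 2 and v = (−1,0,−1,0,−1,0). Among the strategies containing period 1, the left-hand side of (2) is minimized by {1,4}, with value 11. The overall minimum is 9, attained by {2,4,6}. Fixing one service can thus change the number of services as well as all their positions.

Our main result, Theorem 2, solves the pricing problem in O(mT log T) time. Throughout, arithmetic operations and comparisons have unit cost. The pricing problem has only O(m+T) input numbers, and all machines share the vector v, so one might hope to do much better by treating the machines together. Theorem 3 shows that a saving beyond polylogarithmic factors would give a corresponding saving over exhaustive search for formula satisfiability.

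Section 2 reviews related work. Section 3 compares the two linear relaxations of Grigoriev et al. and solves the stronger one at the root node. Section 4 gives the pricing algorithm, and Section 5 the conditional lower bound. Section 6 concludes.

## 2. Literature review

Anily et al. (1998) and Bar-Noy et al. (2002) study the variant in which the cycle length is free. They obtain lower bounds by spacing services evenly and constraining only the total service frequency. Section 3 uses this idea for fixed T, together with standard averaging over rotations.

Grigoriev et al. (2006) introduce PMP and its flow and set-partitioning formulations. They prove that the second has the stronger relaxation, that pricing takes O(mT³) time, and that the relaxation is therefore solvable in time polynomial in m and T. Grigoriev and van de Klundert (2011) prove a constant bound on the integrality gap of an integer program from that paper. We know of no published improvement of the pricing bound.

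For a fixed starting period, pricing is a concave least-weight subsequence problem, which Wilber (1988) solves in linear time. Trying all starting periods gives O(mT²).

The closest algorithmic work concerns extremal inscribed polygons with a *prescribed* number of vertices. Boyce et al. (1985) first compute an optimum through a fixed vertex and then release that vertex by divide and conquer over non-crossing solutions. Aggarwal et al. (1987) implement the second phase in O(n log n) time, and Chi and Lian (2026) obtain the same bound for the first. Chi and Lian also show that releasing a required vertex of a shortest Monge path changes its extreme edge counts by at most one. We take the two-phase scheme and the divide and conquer from Boyce et al. and Aggarwal et al. What we add is an exchange argument on the cycle, which handles a free number of services and confines them to short windows.

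Turning to complexity, two customary sources of quadratic lower bounds are no longer safe. Alman and Vassilevska Williams (2026) refute the (min,+)-convolution hypothesis, and subexponential algorithms for k-SAT have been announced (see MIT Hardness Group et al., 2026). We therefore reduce from satisfiability of *unrestricted* formulas, for which we know of no algorithm with running time $2^{(1-\delta)n}$, δ > 0, times a polynomial in the formula size. This choice of source problem, and its use as a barrier to saving logarithmic factors, follow the work of Abboud et al. (2016) on sequence alignment.

## 3. Modeling PMP

This section recalls the two relaxations and determines how far apart their values can be.

### 3.1. The flow formulation

Let y_{i,t,q} indicate that machine i is serviced in period t and next in period t+q, where 1 ≤ q ≤ T. Up to this change of indices, the relaxation FFLP of the flow formulation is

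$$\min\ \sum_{i,t,q}\bigl(b_i+a_ig(q)\bigr)y_{i,t,q}$$

subject to y ≥ 0 and

$$\sum_{i,q}y_{i,t,q}\le 1\quad\text{for all }t,\tag{3}$$

$$\sum_q y_{i,t,q}=\sum_q y_{i,t-q,q}\quad\text{for all }i,t,\tag{4}$$

$$\sum_{(t,q):\,r\in\{t,\dots,t+q-1\}}y_{i,t,q}=1\quad\text{for all }i,r.\tag{5}$$

### 3.2. The set-partitioning formulation

The relaxation SPLP minimizes $\sum_{i,s}c_{i,s}x_{i,s}$ subject to x ≥ 0 and

$$\sum_s x_{i,s}=1\quad\text{for all }i,\tag{6}$$

$$\sum_i\sum_{s\ni t}x_{i,s}\le1\quad\text{for all }t.\tag{7}$$

Inequality (2) describes a violated constraint of its dual. We write v(FFLP) and v(SPLP) for the optimal values.

For real k ∈ [1,T], define the convex function

$$G(k)=\sum_{l\ge1}\max\{0,T-lk\}=pT-\frac{kp(p+1)}2,\qquad p=\lfloor T/k\rfloor .$$

**Theorem 1.** *For every instance of PMP,*

$$v(SPLP)=\min\Bigl\{\sum_i\bigl(b_ik_i+a_iG(k_i)\bigr):\ k_i\in\{1,2,\dots\},\ \sum_ik_i\le T\Bigr\}.\tag{8}$$

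*Moreover, v(FFLP) ≤ v(SPLP) ≤ (4/3)·v(FFLP), and the factor 4/3 is attained.*

**Proof.** The inequality v(FFLP) ≤ v(SPLP) is Theorem 1 of Grigoriev et al. (2006). For the other statements we use the identity

$$g(q)=g(q-p)+pq-\frac{p(p+1)}2 .\tag{9}$$

Consider a non-negatively weighted collection of gaps with total weight k and weighted total length T. By (9) with p = ⌊T/k⌋, its weighted sum of g-values is at least G(k). For integer k, equality holds for a *balanced* strategy, one whose k gaps all lie in {p,p+1}.

Let Ĝ be the piecewise linear interpolation of G at the integers. It is convex. Let D be the set of real vectors with k_i ≥ 1 and Σk_i ≤ T.

The minimum of Σ(b_ik_i + a_iĜ(k_i)) over D equals the right-hand side of (8). Indeed, the objective is linear on each unit cube of the integer grid, and the intersection of such a cube with D has integer vertices.

Given a solution x of SPLP, put k_i = Σ_s|s|x_{i,s}. Then k ∈ D by (6) and (7), and by Jensen's inequality machine i contributes at least b_ik_i + a_iĜ(k_i). Conversely, given an integer vector k ∈ D, assign weight 1/T to each of the T rotations of a balanced strategy with k_i services. Every period then has load Σk_i/T ≤ 1. This proves (8).

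*Claim:* Ĝ ≤ (4/3)G on [1,T].

*Argument:* The function G is linear between consecutive points k = T/q, q = 1,…,T. Hence Ĝ − (4/3)G is convex between these points, and it suffices to check the points themselves. There G(T/q) = T(q−1)/2. If T/q is an integer, then Ĝ = G at that point.

Let q = 2 and T = 2j+1 ≥ 3. Balanced strategies give G(j) = j+2 and G(j+1) = j. So Ĝ(T/2) = (T+1)/2 ≤ (4/3)(T/2).

Let q ≥ 3. The gaps of a balanced strategy have variance at most 1/4, so G(j) ≤ T²/(2j) − T/2 + j/8 for integer j. For k = j+φ with j ≥ 1 and 0 ≤ φ ≤ 1,

$$\frac{1-\varphi}{j}+\frac{\varphi}{j+1}=\frac1k\Bigl(1+\frac{\varphi(1-\varphi)}{j(j+1)}\Bigr)\le\frac9{8k}.$$

Therefore

$$\hat G(T/q)\le\frac T2\Bigl(\frac{9q}8-1+\frac1{4q}\Bigr)\le\frac43\cdot\frac{T(q-1)}2 .$$

The last inequality is equivalent to 1/3 + 1/(4q) ≤ 5q/24, which holds for q ≥ 3. This proves the claim.

Now let y be feasible for FFLP, and put k_i = Σ_{t,q} y_{i,t,q}. Summing (5) over r gives Σ_{t,q} q·y_{i,t,q} = T. Thus k_i ≥ 1, and k ∈ D by (3). The cost of y is at least Σ(b_ik_i + a_iG(k_i)), which by the claim is at least (3/4)·v(SPLP).

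Finally, take m = 2, T = 3, a = (1,1) and b = (0,0). By (8), v(SPLP) = G(1) + G(2) = 4. Setting y_{i,t,2} = 1/2 for all i and t gives a solution of FFLP of cost 3. □

**Corollary 3.1.** *SPLP can be solved in O(m log(2T/m)) operations, and hence in time polynomial in the input length, when its solution is represented by the numbers k_i in (8).*

**Proof.** Frederickson and Johnson (1982) minimize a sum of n univariate convex functions, each evaluable in constant time, over the non-negative integer vectors with sum N in O(n log(2+N/n)) operations. Apply this to the variables k_i − 1 and one slack variable of cost zero, with N = T − m. □

**Example.** For T = 22, a = (5,2,2,1) and b = 0, the minimum in (8) is 302, attained at k = (8,5,5,4). This is 13.7273 per period, the value obtained by column generation in Table 3 of Grigoriev et al. (2006).

## 4. A faster pricing algorithm for PMP

Branching destroys the rotational symmetry behind (8), so pricing is still needed below the root. Section 4.1 treats one machine, and Section 4.2 applies the result in the branching tree.

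### 4.1. The column generation subproblem

We use two results. In both, every weight must be available in constant time.

- **Wilber (1988).** Suppose the arc weights w(p,p′), 0 ≤ p < p′ ≤ n, satisfy w(p₁,p₃) + w(p₂,p₄) ≤ w(p₁,p₄) + w(p₂,p₃) whenever p₁ < p₂ < p₃ < p₄. Then a shortest path from 0 to n can be found in O(n) time.
- **Aggarwal et al. (1987).** Suppose an n × n′ matrix A is *Monge*, that is, A(p,q) + A(p′,q′) ≤ A(p,q′) + A(p′,q) whenever p < p′ and q < q′. Then all its column minima can be found in O(n+n′) time.

Let some periods be *required* and some be *forbidden*. A strategy is *admissible* if it contains every required period and no forbidden one.

**Theorem 2.** *Fix a machine i and a real vector v, and suppose that an admissible strategy exists. An admissible strategy s minimizing $c_{i,s}-\sum_{t\in s}v_t$ can be found deterministically in O(T log(2T/|s|)) time and O(T) space. If some period is required, O(T) time suffices. In particular, the pricing problem can be solved in O(mT log T) time.*

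**Proof.** Write a = a_i and π(t) = b_i − v_t, extended periodically to all integers. We minimize

$$W(s)=\sum_{t\in s}\pi(t)+a\sum_{q\text{ gap of }s}g(q).$$

Suppose first that some period is required. The problem then splits into shortest path problems between cyclically consecutive required periods. With just one required period r, there is one such problem, from r to r+T. The vertices are the non-forbidden periods, and the weights are w(p,p′) = a·g(p′−p) + π(p′). Since g is convex, Wilber's algorithm applies, and the total time is O(T).

From now on no period is required. Choose a non-forbidden period r. By the previous paragraph, we can compute in O(T) time a best admissible strategy P containing r. Put k = |P|.

*Claim 1:* Some optimal admissible strategy C has between k−1 and k+1 services, and in every cyclic interval the numbers of elements of C and of P differ by at most 2.

*Argument:* A gap q contains exactly g(q) non-empty intervals without a service. Hence

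$$W(s)=\sum_{t\in s}\pi(t)+a\cdot\#\{\text{non-empty cyclic intervals disjoint from }s\}.\tag{10}$$

Choose an optimal C for which the symmetric difference Z = P △ C is smallest. We may assume |Z| ≥ 2. List Z in cyclic order. Call one of the |Z| pairs of cyclically consecutive elements a *defect* if both elements belong to P or both belong to C.

Suppose that there are two defects. Cutting the cyclic list at both splits Z into non-empty runs Z′ and Z″. Put

$$P'=P\,\triangle\, Z',\qquad C'=C\,\triangle\, Z'=P\,\triangle\, Z''.$$

Each of the two defects now has one element in P′ and one in C′. So both sets are non-empty, and they are admissible. Every period occurs as often in P′ and C′ together as in P and C together, so the total of the π-terms is unchanged.

Consider a cyclic interval I.

- If I misses Z′, then P′ ∩ I = P ∩ I and C′ ∩ I = C ∩ I.
- If I misses Z″, then P′ ∩ I = C ∩ I and C′ ∩ I = P ∩ I.
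- Otherwise I contains both elements of one of the two defects, so it meets both P′ and C′.

By (10), W(P′) + W(C′) ≤ W(P) + W(C). One of P′ and C′ contains r and therefore costs at least W(P). The other is then optimal. Its symmetric difference with P is Z′ or Z″, contradicting the choice of C.

So there is at most one defect. Cutting the list at the defect, or anywhere if there is none, gives a sequence that alternates between P and C. Hence the sizes of C and P differ by at most 1. The elements of Z in a cyclic interval form at most two alternating sequences, which gives the second assertion. This proves Claim 1.

Extend P periodically to an increasing sequence (p_j) indexed by the integers, with p_{j+k} = p_j + T. The k differences p_{j+3} − p_j, 0 ≤ j < k, sum to 3T. We can therefore choose the numbering so that p₃ − p₀ ≤ 3T/k. For 0 ≤ j ≤ k define the window

$$V_j=\{t:\ p_0\le t<p_0+T,\ \ p_{j-2}\le t<p_{j+3},\ \ t\text{ not forbidden}\}.$$

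Each V_j is non-empty, since it contains $p_{\min(j,k-1)}$. Also

$$\sum_j|V_j|\le5T,\qquad |V_0|\le 3T/k.\tag{11}$$

Write the strategy C of Claim 1 as x₀ < ⋯ < x_{K−1} within [p₀, p₀+T). If p_l ≤ x_j < p_{l+1}, then [p₀,x_j] contains j+1 elements of C and l+1 elements of P. Hence |j−l| ≤ 2, and so x_j ∈ V_j.

The windows overlap, so we penalize steps that do not move forward. Put Λ = 1 + W(P) + (k+1)·max_t|π(t)|, which is positive. Define γ(q) = a·g(q) for q ≥ 1 and γ(q) = Λ(1−q) for q ≤ 0. Then γ is convex and non-negative on the integers.

For each positive K ∈ {k−1,k,k+1} and each x ∈ V₀ × ⋯ × V_{K−1}, put

$$E(x)=\sum_{j=0}^{K-1}\bigl(\pi(x_j)+\gamma(x_{j+1}-x_j)\bigr),\qquad x_K=x_0+T.$$

If some step of x is non-positive, then E(x) > W(P). Otherwise x is an admissible strategy of cost E(x). Since C is among the candidates, it suffices to minimize E for these at most three values of K.

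*Claim 2:* For each such K, the function E can be minimized in O(T log(2T/k)) time and O(T) space.

*Argument:* Let ∧ and ∨ denote the coordinatewise minimum and maximum. Applying the convexity of γ to each step gives

$$E(x\wedge z)+E(x\vee z)\le E(x)+E(z).\tag{12}$$

We use a recursive procedure. A call receives a box U₀ × ⋯ × U_{K−1}, where U_j is a non-empty contiguous part of the sorted list V_j. The *size* of the call is Σ|U_j|. Initially U_j = V_j.

Let t be a median of U₀. The call computes a vector z in the box that minimizes E subject to z₀ = t, by dynamic programming over the windows. If d(p) is the best cost of reaching p ∈ U_j, then the values for U_{j+1} are the column minima of the Monge matrix d(p) + γ(p′−p) + π(p′). The last step, to t+T, is a scan. So z is found in time linear in the size of the call.

The call then recurses on two boxes, omitting any that is empty, and returns the best vector found.

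- The left box keeps the elements of U₀ below t and, for j ≥ 1, the elements of U_j that are at most z_j.
- The right box keeps the elements of U₀ above t and, for j ≥ 1, the elements of U_j that are at least z_j.

To see that this is correct, let x lie in the current box with x₀ < t. Then x ∨ z lies in the box and starts at t, so E(x ∨ z) ≥ E(z). By (12), E(x ∧ z) ≤ E(x), and x ∧ z lies in the left box. The case x₀ > t is symmetric.

Each call uses a different element t of V₀, so there are at most |V₀| calls. The sizes of the children of a call sum to at most its own size plus K. By (11), the total size at any one depth is therefore at most 5T + K|V₀| ≤ 11T. There are at most 1 + log₂|V₀| depths, which gives the time bound. The recursion stack holds O(K) numbers per depth, and hence O(T) in total. This proves Claim 2.

The returned strategy has |s| ≤ k+1 ≤ 2k, so log(2T/k) = O(log(2T/|s|)). To solve the pricing problem, compare the minimum for each machine i with u_i. □

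### 4.2. Pricing in the branching tree

Grigoriev et al. (2006) branch on whether machine i is serviced in period t. In one branch, t is required for i and forbidden for all other machines. In the other, t is forbidden for i.

**Corollary 4.1.** *At any node of this branching tree, pricing takes O(mT + m₀T log T) time, where m₀ is the number of machines without a required period.*

**Proof.** Whether a machine has an admissible strategy can be checked in O(T) time. If all machines have one, apply Theorem 2 to each. □

## 5. A conditional lower bound

We now reduce formula satisfiability to pricing. A *formula* is a binary tree of AND and OR gates with literals at the leaves. Its *size* is the number of leaves. The machines will represent the assignments to one group of variables, and the position of a strategy on the cycle will represent an assignment to the others.

We first express a formula as a condition on walks. A *board* has columns c = 0,…,L−1. Column c has a set H_c of integer heights and may carry one literal. We require H₀ = H_{L−1} = {0}. A *walk* for a truth assignment is a sequence of heights h_c ∈ H_c such that |h_{c+1} − h_c| ≤ 1 and, whenever h_c = 0, the literal of column c (if any) is true.

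**Lemma 5.1.** *For a formula of size σ, one can construct in O(σ⁴) time a board with O(σ²) columns and heights in [−2σ,2σ] such that an assignment has a walk if and only if it satisfies the formula.*

**Proof.** For a leaf, take one column with height set {0} carrying its literal. For an AND gate, concatenate the two boards.

For an OR gate, let H exceed by 2 the largest absolute height in the two boards. Add height H to every column of the first board, and height −H to every column of the second. Before, between and after the two boards, insert H−1 columns that allow all heights in [−H,H]. Finally, add a column with height set {0} at each end. The new columns carry no literals.

Within the first board, a walk either stays at height H or is a walk of the original board. Within the second, it either stays at −H or is a walk of the original board. It cannot bypass both, because only H steps separate them. Conversely, a walk of either original board extends to a walk that bypasses the other.

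Each OR gate raises the largest absolute height by 2 and adds O(σ) columns. There are O(σ³) cells, and each gate updates each cell at most once. □

**Theorem 3.** *Let Φ be a formula of size σ on n₁+n₂ variables, where 1 ≤ n₁ ≤ n₂. In $O(\sigma^62^{n_2})$ time one can construct an instance of the pricing problem with*

$$m=2^{n_1},\qquad 2^{n_2}\le T=O(\sigma^62^{n_2}),$$

*in which some pair satisfies (2) if and only if Φ is satisfiable. No period is required or forbidden. All data are integers of absolute value $T^{O(1)}$, with a_i > 0, b_i ≥ 0 and v_t ≤ 0.*

**Proof.** Number the machines θ = 0,…,m−1. The binary digits θ₀,…,θ_{n₁−1} of θ assign the first n₁ variables. Put $N=2^{n_2}$. An integer η ∈ {0,…,N−1} assigns the remaining variables in the same way.

Take the board of Lemma 5.1, with L columns, and put K = 10L. If the literal of column c involves a variable of the first group, let e(c) be its index. Otherwise let e(c) = 0. Define

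$$(F_{10c},\dots,F_{10c+9})=2^{-e(c)}\bigl(1,-\tfrac12,-\tfrac12,-1,\tfrac12,\tfrac12,0,0,0,0\bigr),$$

$$a_\theta=\Bigl\lfloor\frac{m^2}{\theta+1}\Bigr\rfloor+1,\qquad \lambda_\theta=\frac{m^2}{a_\theta}.$$

We have θ < λ_θ < θ+1. The upper bound is immediate, as is the lower bound for θ = 0. For θ ≥ 1 the lower bound follows from m²/θ − m²/(θ+1) > 1.

Consider the integer-valued functions

$$f_{\theta,j}(d)=a_\theta g(d)-m^2F_jd,\qquad d\in\mathbb Z .$$

Their increments are f_{θ,j}(d+1) − f_{θ,j}(d) = a_θ(d − λ_θF_j). If F_j = 0, the minimizers are therefore 0 and 1. Otherwise λ_θF_j is not an integer, and the unique minimizer is ⌈λ_θF_j⌉.

An *offset sequence* is a sequence of integers o₀,…,o_K with o_K = o₀ + 5L. It is *tight* for θ if each step d_j = o_{j+1} − o_j minimizes f_{θ,j}. In a tight sequence, with e = e(c), the first three steps of column c sum to

$$\Bigl\lceil\frac{\lambda_\theta}{2^e}\Bigr\rceil+2\Bigl\lceil-\frac{\lambda_\theta}{2^{e+1}}\Bigr\rceil
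=\Bigl\lfloor\frac{\theta}{2^e}\Bigr\rfloor+1-2\Bigl\lfloor\frac{\theta}{2^{e+1}}\Bigr\rfloor=1+\theta_e.\tag{13}$$

These steps thus read one digit of θ. The first six steps sum to 3, because ⌈z⌉ + ⌈−z⌉ = 1 for non-integer z. The last four steps can sum to any of 0,…,4.

Put ω = 8σ+4. We define penalties ε_j(o) ∈ {0,1} for 0 ≤ j < K as follows.

- For j = 10c, the penalty is 0 exactly when o − 5c = ωη + 2h for some η ∈ {0,…,N−1} and h ∈ H_c.
- For j = 10c+3, the penalty is 1 exactly when o − 5c − 1 = ωη + β for some η ∈ {0,…,N−1} and β ∈ {0,1}, and column c carries a literal that is false when variable e(c) of the first group equals β and the second group is assigned by η.
- For all other j, the penalty is 0.

*Claim 1:* There is a tight offset sequence for θ with all penalties ε_j(o_j) equal to zero if and only if (θ,η) satisfies Φ for some η.

*Argument:* In such a sequence, write o_{10c} − 5c = ωη_c + 2h_c with h_c ∈ H_c. By tightness this quantity changes by at most 2 from one column to the next. Values with different η_c differ by at least ω − 8σ = 4. So all η_c equal a single η, and |h_{c+1} − h_c| ≤ 1. By (13),

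$$o_{10c+3}-5c-1=\omega\eta+2h_c+\theta_{e(c)} .$$

This is congruent to 0 or 1 modulo ω exactly when h_c = 0. Hence position 10c+3 is penalized exactly when h_c = 0 and the literal of column c is false under (θ,η). Thus (h_c) is a walk for (θ,η).

Conversely, take a walk for (θ,η) and put h_L = 0. Set o_{10c} = ωη + 2h_c + 5c for 0 ≤ c ≤ L. In column c, use the six forced steps, followed by four steps in {0,1} with sum 2 + 2(h_{c+1} − h_c). The resulting sequence is tight and, by the same calculation, has no penalty. Claim 1 now follows from Lemma 5.1.

Every tight step has absolute value at most m. So the sequences of Claim 1 satisfy |o_j| ≤ R, where R = ωN + 5L + 9m.

We now build the instance. Put

$$\ell=2KR,\qquad T=K\ell+5L,\qquad B=3m^2R.$$

Since m ≤ a_θ and m ≤ R, we have B ≤ 3a_θR².

For 0 ≤ j < K, *layer j* consists of the periods jℓ + o with |o| ≤ R, read modulo T. The layers are disjoint. With F_{−1} = 0, define

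$$\rho_t=\begin{cases}m^2(F_j-F_{j-1})\,o+\varepsilon_j(o)&\text{if }t=j\ell+o\text{ lies in layer }j,\\ BT&\text{if }t\text{ lies in no layer.}\end{cases}$$

Within the layers, |ρ_t| ≤ B. Put μ_θ = Σ_j min_d f_{θ,j}(d). Then μ_θ ≤ 0, because f_{θ,j}(0) = 0. The remaining data are

$$v_t=-\rho_t-B,\qquad b_\theta=a_\theta\frac{\ell(\ell+1)}2-B,\qquad u_\theta=a_\theta\ell T+\mu_\theta+1 .$$

These are integers of absolute value $T^{O(1)}$, with v_t ≤ 0 and b_θ ≥ 0. By (9) with p = ℓ,

$$c_{\theta,s}-\sum_{t\in s}v_t=a_\theta\ell T+\Delta_\theta(s),\qquad
\Delta_\theta(s)=\sum_{t\in s}\bigl(a_\theta\, g(q_t-\ell)+\rho_t\bigr),$$

where q_t is the gap following service t. By integrality, (2) holds for (θ,s) exactly when Δ_θ(s) ≤ μ_θ.

*Claim 2:* If Δ_θ(s) ≤ 0, then s consists of exactly one period from each layer.

*Argument:* Every term of Δ_θ(s) is at least −B. A period outside the layers would give Δ_θ(s) ≥ BT − B(T−1) > 0. So s lies within the layers.

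Call a service *regular* if the next service lies in the cyclically next layer. Each layer has at most one regular service, so the regular services contribute at least −KB in total.

For an irregular service t, either q_t ≤ 2R or q_t ≥ 2ℓ − 2R. Hence |q_t − ℓ| ≥ ℓ − 2R. Since K ≥ 10,

$$a_\theta\, g(q_t-\ell)\ge \tfrac12a_\theta(2K-3)^2R^2>3(K+1)a_\theta R^2\ge(K+1)B .$$

Each irregular service thus contributes more than KB, which would make Δ_θ(s) positive. So all services are regular, and Claim 2 follows.

Let s have one period jℓ + o_j in each layer, and put o_K = o₀ + 5L. The gaps of s are ℓ + d_j. Since F_{−1} = F_{K−1} = 0, summation by parts gives Σ(F_j − F_{j−1})o_j = −ΣF_jd_j. Therefore

$$\Delta_\theta(s)=\sum_{j=0}^{K-1}\bigl(f_{\theta,j}(d_j)+\varepsilon_j(o_j)\bigr).$$

This is at most μ_θ exactly when the offset sequence is tight and has no penalty. Claims 1 and 2, together with the bound |o_j| ≤ R, give the required equivalence.

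Finally, K = O(σ²) and R = O(σ²N), so N ≤ T = O(σ⁶N). Once the board is built, all data are computed in O(T + mK) = O(T) operations. □

In the next statement, time is measured on a random access machine with words of logarithmic length.

**Corollary 5.2.** *Fix a rational α ∈ (0,1]. Consider the pricing problem with $m=\lceil T^\alpha\rceil$ and polynomially bounded integer data.*

*(a) If it can be solved in $O((mT)^{1-\varepsilon})$ time for some ε > 0, then satisfiability of formulas of size σ on n variables can be decided in $2^{(1-\delta)n}\sigma^{O(1)}$ time for some δ > 0.*

*(b) If it can be solved deterministically in O(mT/logᶜ T) time for every c, then satisfiability of polynomial-size formulas can be decided in O(2ⁿ/nᶜ) time for every c. In that case NEXP is not contained in non-uniform NC¹.*

**Proof.** We may assume that n is large. Apply Theorem 3 with n₁ = ⌊αn/(1+α)⌋ and n₂ = n − n₁. Then $2^{n_1}\le T^\alpha$, so we can duplicate machines until $m=\lceil T^\alpha\rceil$. The resulting instance has mT = O(2ⁿσ¹²) and log₂T ≥ n/2, and it is constructed in $O(2^{n/(1+\alpha)}\sigma^6)$ time. Both running times follow.

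The last assertion uses a theorem of Williams (2014), as in Abboud et al. (2016): if satisfiability of polynomial-size formulas can be decided deterministically in O(2ⁿ/nᶜ) time for every c, then NEXP is not contained in non-uniform NC¹. □

## 6. Conclusions

The pricing problem for PMP can be solved in O(mT log T) time throughout the branching tree. A machine with a required service takes only linear time. Under the assumption on formula satisfiability made explicit in Corollary 5.2, the general bound cannot be improved by more than a polylogarithmic factor. At the root, column generation can be replaced by the resource allocation problem (8), and the worst-case ratio between the two relaxations is exactly 4/3.

These results concern pricing and the root relaxation; they do not bound the size of the branching tree. Whether the remaining factor log T can be removed is left open.
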